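# Jackson Theorems with Semialgebraic Convex Range Constraints in Every Dimension, with Applications to Non-parametric Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function to be approximated or estimated is often known to take its values in a convex set. Dechevsky, MacGibbon and Penev (1998) studied computable positivity-preserving estimators in one variable. They suggested that in several variables the Besov spaces may have to be replaced by the smaller A-spaces. We show that for semialgebraic constraints Besov regularity is enough.

Let $K\subset\mathbb R^\ell$ be closed and convex, with non-empty interior, and either bounded or a cone. If $K$ is semialgebraic, then every $K$-valued $f\in B^s_{pq}([0,1]^d)$, $s>0$, $1\le p\le\infty$, can be approximated in $L_p$ by $K$-valued polynomials of degree $n$ with error $O(n^{-s})$. No relation between $s$, $p$ and $d$ is required. For the same sets we obtain the unconstrained rate of adaptive approximation, and a local correction which makes an estimator smooth and $K$-valued. The main tool is an averaged maximum principle for local polynomial approximants. Without semialgebraicity the Jackson theorem is false for $2<s<d/p$: the exact worst-case exponent is then $2d/(d+2p-sp)<s$.

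## 0 Introduction

Densities are nonnegative, class probabilities lie in a simplex, and conditional covariance matrices are positive semidefinite. High-order approximants and estimators of such functions usually violate these constraints. The question is whether the constraint can be restored without giving up the rate of convergence, the smoothness of the approximant, or its small number of parameters.

Dechevsky, MacGibbon and Penev [DMP] study this question for positivity in one variable. They truncate an estimator, mollify the result, and discretize the convolution by quadrature. Their analysis uses averaged moduli of smoothness, which measure local suprema. These moduli generate Popov's spaces $A^s_{pq}$, which coincide with the Besov spaces $B^s_{pq}$ for $s>d/p$. In their concluding remarks they propose the A-spaces as the natural setting for a multivariate theory.

The same threshold appears elsewhere in constrained approximation. Positive linear methods stop at order two (see [NW] for finite elements). Higher order is obtained by shifting or shrinking an unconstrained approximant by the amount of its *uniform* error. This is done globally by Després [De] and Kirby and Shapero [KS], and cell by cell in the limiter of Zhang and Shu [ZS]. Univariate $L_p$ results are due to Beatson [B] and to Hu, Kopotun and Yu [HKY1], [HKY2]. In several variables, summing local uniform errors leads again to averaged moduli [PK], [SP].

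For $s<d/p$ this approach is unavailable, because a function in $B^s_{pq}$ can be unbounded on every cube. Smooth pointwise truncation does not help either. By Dahlberg's theorem [Da], for integer $s$ with $1+1/p<s<d/p$ and $p>1$, the only smooth functions acting on $W^s_p(\mathbb R^d)$ by composition are linear. We know of no earlier constrained Jackson theorem of optimal order covering $2<s<d/p$, even for $K=[0,\infty)$.

The aim of the present paper is to remove the threshold. We work on a cube, with closed convex sets $K$ which have non-empty interior and are bounded or conical. We prove the following.

1. If $K$ is semialgebraic, the *largest* violation of the constraint on each cell, averaged over the cells in $L_p$, obeys the same Besov estimate as the $L_p$ error of approximation.
2. Such constraints therefore cost only a constant factor in the Jackson estimates for polynomial, smooth local and adaptive approximation, and in the $L_p$ risk of an estimator.
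3. For general $K$ there is a loss of a power when $2<s<d/p$. We determine this power.

Statement 1 cannot be proved one cell at a time (Remark 3.1). The proof distinguishes two kinds of violation. One kind is spread over a set of codimension less than $sp$, and a trace inequality bounds it by the *finer* scales of $f$. The other kind is concentrated near a set of higher codimension. We show that it is inherited from a polynomial at a *coarser* scale, and real algebraic geometry limits the number of cells in which this can happen. This counting uses a version of Vitushkin's entropy bound. The idea of applying that bound to polynomial approximants on a suitably chosen scale comes from Yomdin's quantitative Sard theory [YC].

The article is organized as follows. Section 1 lists notation and standard facts. Section 2 defines the corrected estimators. The main results are stated in Section 3 and applied in Section 4. All proofs are in Section 5, and Section 6 contains final remarks.

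## 1 Preliminaries

$\Omega=[0,1]^d$. Functions on $\Omega$ take values in $\mathbb R^\ell$, and $\|\cdot\|_p$ is the quasi-norm of $L_p(\Omega)$, $0<p\le\infty$.

$\mu=\min\{1,p\}$, so that $\|\cdot\|_p^\mu$ is subadditive.

$|g|_{W^r_p}=\|\nabla^rg\|_p$.

$\omega_r(f;t)_p$ is the integral modulus of smoothness. For $0<s<r$ and $0<q\le\infty$,
$$\|f\|_{B^s_{pq}}=\|f\|_p+\big\|\big(2^{js}\omega_r(f;2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q}.$$

$B^s_{pq}(K)$ is the set of $f\in B^s_{pq}$ with $f(x)\in K$ for almost every $x$.

$E_n(f;K)_p=\inf\|f-G\|_p$, taken over polynomials $G$ of degree at most $n$ in each variable with $G(\Omega)\subset K$.

Cubes are closed and axis-parallel. $\mathcal N(A,h)$ is the least number of cubes of side $h$ covering $A$.

$\mathcal D_j$ is the set of dyadic cubes of side $2^{-j}$ in $\Omega$. For $Q\in\mathcal D_J$ we put $Q^*=3Q\cap\Omega$ and denote by $Q_j\in\mathcal D_j$, $0\le j\le J$, the ancestors of $Q$. Then $Q^*\subset Q_j^*$.

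For numbers $a(Q)$ indexed by dyadic cubes, $a_j$ denotes the step function $\sum_{Q\in\mathcal D_j}a(Q)1_Q$.

$\Pi_r$ is the space of polynomials of total degree less than $r$. Equivalence of norms gives, for $P\in\Pi_r$, $Q\in\mathcal D_j$, $k\ge0$, and $U=Q$ or $U=Q^*$,
$$2^{-jk}\|\nabla^kP\|_{L_\infty(U)}\le C|Q|^{-1/p}\|P\|_{L_p(U)}.\tag{1.1}$$

$P_Q\in\Pi_r$ is a near-best approximant to $f$ in $L_p(Q^*)$, with a fixed constant. For $p\ge1$ one may take $P_Q=\mathcal P_Qf$, where $\mathcal P_Q$ is the orthogonal projector of $L_2(Q^*)$ onto $\Pi_r$, extended to $L_1$. For $Q\in\mathcal D_J$ put
$$e(Q)=|Q|^{-1/p}\|f-P_Q\|_{L_p(Q^*)},\qquad b(Q)=\|P_Q-P_{Q_{J-1}}\|_{L_\infty(Q^*)},$$
with the convention $P_{Q_{-1}}=0$. By (1.1), $b(Q)\le C(e(Q)+e(Q_{J-1}))$ for $J\ge1$, and $b(\Omega)\le C\|f\|_p$. Whitney's theorem gives $\|e_j\|_p\le C\omega_r(f;2^{-j})_p$ for $0<p\le\infty$ (see [DP]). Hence $\Theta_j=\|e_j\|_p+\|b_j\|_p$ satisfies
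$$\|(2^{js}\Theta_j)\|_{\ell_q}\le C\|f\|_{B^s_{pq}}.\tag{1.2}$$

For $f\in B^s_{pq}$ the functions $\sum_{Q\in\mathcal D_j}P_Q1_Q$ converge to $f$ geometrically in $L_p$, and so almost everywhere. Telescoping and (1.1) give, for $Q\in\mathcal D_J$,
$$|f(y)-P_Q(y)|\le C\Big(e(Q)+\sum_{j\ge J}e_j(y)\Big)\quad\text{for a.e. }y\in Q^*.\tag{1.3}$$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. A *semialgebraic family* consists of the fibres of one semialgebraic set over a finite-dimensional parameter space. We use two facts (see [BCR]).

- **(S1)** Sets defined from semialgebraic sets by Boolean operations and quantifiers over real variables are semialgebraic (Tarski–Seidenberg).
- **(S2)** The number of connected components is bounded over any semialgebraic family.

Constants $C,c>0$ may depend on the dimensions, the indices and the constraint. They do not depend on the functions being approximated, on the level $J$, or on $n$.

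## 2 Range-corrected estimators

**Definition 2.1.** *A set $K\subset\mathbb R^\ell$ is admissible if it is closed and convex, has non-empty interior, and is either bounded or a cone with vertex $0$.*

**Example 2.1.** The following sets are admissible and semialgebraic:

- $[0,\infty)$ and compact intervals;
- Euclidean balls;
- the probability simplex, regarded as a subset of its affine hull;
- the cone of positive semidefinite matrices, within the symmetric matrices.

Fix a closed ball in $K$, with centre $z_0$ and radius $r_0$. For $t\ge0$ define the affine map
$$\Gamma_t(z)=z+\frac{t}{r_0}z_0\quad(K\text{ a cone}),\qquad \Gamma_t(z)=z_0+\frac{r_0}{r_0+t}(z-z_0)\quad(K\text{ bounded}).$$
These are the usual shift and shrinkage; compare [ZS], [De], [KS].

**Proposition 2.1.** *If $K$ is admissible and $\operatorname{dist}(z,K)\le t$, then $\Gamma_t(z)\in K$ and $|\Gamma_t(z)-z|\le Ct$.*

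Fix a nonnegative $\Phi\in C^\infty(\mathbb R^d)$, supported in $[-1,1]^d$ and positive on $[-\frac12,\frac12]^d$. For $Q\in\mathcal D_J$ with centre $c_Q$ put
$$\theta_Q(x)=\frac{\Phi(2^J(x-c_Q))}{\sum_{R\in\mathcal D_J}\Phi(2^J(x-c_R))},\qquad x\in\Omega.$$

**Definition 2.2.** *The range correction of $u\in L_1(\Omega)$ at level $J$ is*
$$\mathcal L_Ju=\sum_{Q\in\mathcal D_J}\theta_Q\,\Gamma_{t_Q}(\mathcal P_Qu),\qquad t_Q=\max_{Q^*}\operatorname{dist}(\mathcal P_Qu,K).$$

By Proposition 2.1 and convexity, $\mathcal L_Ju$ is a $K$-valued $C^\infty$ function. It lies in a fixed linear space of dimension $O(2^{Jd})$. The operator does not depend on $s$, $p$ or $q$.

## 3 Main results

The first theorem involves no constraint. It bounds the amount by which a local approximant can overshoot the nearby values of $f$.

**Theorem 3.1 (averaged maximum principle).** *Assume that $0<p,q\le\infty$, $0<s<r$, and that $\phi:\mathbb R^\ell\to\mathbb R$ is semialgebraic and $1$-Lipschitz. For $f\in B^s_{pq}$ put*
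$$m(Q)=\Big(\max_Q\phi(P_Q)-\operatorname*{ess\,sup}_{Q^*}\phi(f)\Big)_+ .$$
*Then*
$$\big\|\big(2^{Js}\|m_J\|_p\big)_{J\ge0}\big\|_{\ell_q}\le C\|f\|_{B^s_{pq}}.\tag{3.1}$$

If $f$ takes values in a semialgebraic set $K$, we may choose $\phi=\operatorname{dist}(\cdot,K)$. Then $m(Q)$ equals the *violation*
$$v(Q)=\max_Q\operatorname{dist}(P_Q,K).$$
The obvious bound $v(Q)\le\|f-P_Q\|_{L_\infty(Q)}$ is the one that leads to A-spaces. The estimate (3.1) holds even when this bound is infinite for every $Q$.

**Theorem 3.2 (Jackson theorem).** *Let $K$ be admissible and semialgebraic, $1\le p\le\infty$, $0<q\le\infty$ and $s>0$. Then, for $f\in B^s_{pq}(K)$,*
$$\big\|\big(2^{Js}E_{2^J}(f;K)_p\big)_{J\ge0}\big\|_{\ell_q}\le C\|f\|_{B^s_{pq}}.\tag{3.2}$$
*In particular, $E_n(f;K)_p\le Cn^{-k}\|f\|_{W^k_p}$ for all $k,n\in\mathbb N$ and all $K$-valued $f\in W^k_p(\Omega)$.*

**Remark 3.1.** For $s<d/p$ and $r\ge3$, the norm in (3.2) cannot be replaced by the seminorm. Fix $\psi\in C^\infty(\mathbb R^d)$ with $0\le\psi\le1$, $\psi(x)=1$ for $|x|\le1$, and $\psi(x)=0$ for $|x|\ge2$. Let $a$ be the centre of $\Omega$, and put
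$$P(x)=|x-a|^2-\delta^2,\qquad f(x)=P(x)+\delta^2\psi((x-a)/\delta)\ge0.$$
A nonnegative polynomial differs from $P$ at $a$ by at least $\delta^2$, while $\|f-P\|_p\le C\delta^{2+d/p}$. So for fixed $n$ and small $\delta$ we have $E_n(f;[0,\infty))_p\ge c_n\delta^2$. The Besov seminorm of $f$ is only $O(\delta^{2-s+d/p})=o(\delta^2)$. Thus there is no constrained Whitney inequality which could be rescaled and summed over the cells. Related univariate counterexamples are in [HKY1].

**Theorem 3.3 (stable correction).** *Under the assumptions of Theorem 3.2, let $r>s$. There are numbers $\varepsilon_J=\varepsilon_J(f)$ with $\|(\varepsilon_J)\|_{\ell_q}\le C\|f\|_{B^s_{pq}}$ such that, for all $J\ge0$ and all $u\in L_p(\Omega)$,*
$$\|\mathcal L_Ju-f\|_p+2^{-Jr}|\mathcal L_Ju|_{W^r_p}\le C\|u-f\|_p+2^{-Js}\varepsilon_J.\tag{3.3}$$

The next result concerns spatially inhomogeneous smoothness. It allows $p<1$, and it holds whenever $s$ is strictly above the embedding line.

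**Theorem 3.4 (adaptive approximation).** *Let $K$ be admissible and semialgebraic, $0<p<\infty$, $p\le p_1\le\infty$, and $d/p-d/p_1<s<r$. For $f\in B^s_{p\infty}(K)$ and $n\ge1$ there are a partition of $\Omega$ into at most $Cn$ dyadic cubes and a $K$-valued function $G$, belonging to $\Pi_r$ on each cube, such that*
$$\|f-G\|_{p_1}\le Cn^{-s/d}\|f\|_{B^s_{p\infty}}.$$

Convexity alone is not enough for Theorem 3.2. Put $D=d/p$ and
$$\alpha=\begin{cases}\dfrac{2D}{2+D-s},&2<s<D,\\[2mm] s,&\text{otherwise.}\end{cases}$$
In the first case $\alpha<s$, because $s(2+D-s)-2D=(s-2)(D-s)$.

**Theorem 3.5 (arbitrary convex constraints).** *Let $1\le p<\infty$, $s>0$ and $s\notin\{2,D\}$.*

*(A) For every admissible $K$ and every $f\in B^s_{p\infty}(K)$,*
$$E_n(f;K)_p\le Cn^{-\alpha}\|f\|_{B^s_{p\infty}}.$$

*(B) If $2<s<D$, there are a bounded admissible $K\subset\mathbb R^{d+1}$ and $f\in B^s_{p1}(K)$ such that $E_n(f;K)_p=O(n^{-\beta})$ fails for every $\beta>\alpha$. The order $O(2^{-J\beta})$ likewise fails for $K$-valued piecewise polynomials of any fixed degree on $\mathcal D_J$.*

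For example, take $d=4$, $p=1$, $s=3$. Each admissible semialgebraic constraint allows the order $n^{-3}$, whereas some convex body allows no exponent above $8/3$.

## 4 Applications

Theorem 3.3 is deterministic, so it applies in any statistical model.

**Corollary 4.1.** *Let $K$ be admissible and semialgebraic. Assume that $1\le p\le p_1\le\infty$, $1\le\rho<\infty$, $s<r$ and $s_1=s-d/p+d/p_1>0$. Let $\mathcal F$ be a bounded subset of $B^s_{pq}(K)$, and let $\hat f_N$ be an estimator with*
$$\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f_N-f\|_{p_1}^\rho\big)^{1/\rho}\le R_N.$$

*(A) If $2^{-Js_1}\le R_N$, the smooth $K$-valued estimator $\mathcal L_J\hat f_N$ satisfies the same bound with $CR_N$ in place of $R_N$.*

*(B) If moreover $p_1=p$ and $2^{-Js}\ge cR_N$, then $\sup_{f\in\mathcal F}\mathbb E\|\mathcal L_J\hat f_N\|_{B^s_{pq}}^\rho\le C$.*

When $p_1=p$ and $R_N\sim N^{-s/(2s+d)}$, the correction uses $O(N^{d/(2s+d)})$ cells. This is the usual size of an unconstrained projection estimator, so no finer auxiliary mesh is needed. One sufficiently large $J$ serves all indices for which the inequality in (A) holds.

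**Corollary 4.2.** *Let $K$ be admissible and semialgebraic, $1\le p\le\infty$ and $0<s<r$. A $K$-valued $f\in L_p$ belongs to $B^s_{pq}$ if and only if*
$$\Big(2^{Js}\inf_g\big\{\|f-g\|_p+2^{-Jr}|g|_{W^r_p}\big\}\Big)_{J\ge0}\in\ell_q,$$
*where the infimum is over smooth $K$-valued functions $g$.*

In this sense real interpolation between $L_p$ and $W^r_p$ commutes with the constraint.

**Remark 4.1.** The numbers $t_Q$ need not be computed exactly. The proof of Theorem 3.3 permits any value in $[t_Q,2t_Q+2^{-Jr}]$, at the price of adding $C2^{-Jr}$ to the right side of (3.3). Such a value is found by doubling, starting from $2^{-Jr}$. By (S1), each test "$t_Q\le t$" takes a bounded number of arithmetic operations and comparisons on the coefficients of $\mathcal P_Qu$.

## 5 Proofs

**Proof of Proposition 2.1.** Write $z=y+t\xi$ with $y\in K$ and $|\xi|\le1$. Then $y'=z_0+r_0\xi\in K$. For a cone, $\Gamma_t(z)=y+(t/r_0)y'\in K$, and the bound is immediate. For bounded $K$, $\Gamma_t(z)=(r_0y+ty')/(r_0+t)\in K$, and
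$$|\Gamma_t(z)-z|\le\frac{t(\operatorname{diam}K+t)}{r_0+t}\le Ct.\qquad\square$$

The proof of Theorem 3.1 needs two lemmas. Fix an integer $\nu$ with $1\le\nu\le d$. For $I\subset\{1,\dots,d\}$ let $\pi_I$ be the projection onto the coordinates in $I$. A set $A\subset\mathbb R^d$ is called *$a$-thick* if $\pi_IA$ contains a $\nu$-dimensional cube of side $a$ for some $I$ with $\#I=\nu$. Otherwise it is *$a$-thin*. Subsets of thin sets are thin.

**Lemma 5.1.** *For each semialgebraic family $\mathcal A$ of subsets of $\mathbb R^d$ there are $\gamma\in(0,1)$ and $C$ with the following property. Suppose that $A\in\mathcal A$ lies in a cube of side $H$, that $0<h\le H$, and that $A\cap R$ is $\gamma h$-thin for every cube $R$ of side $h$. Then*
$$\mathcal N(A,h)\le C(H/h)^{\nu-1}.$$

**Proof.** Every set below is obtained from $A$ by one of finitely many formulas with real parameters. By (S1) and (S2), the numbers of connected components of these sets are bounded independently of $A$, $h$, $H$ and $\gamma$.

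We first derive a coordinate form of Vitushkin's bound (cf. [YC]):
$$\mathcal N(A,h)\le C\sum_Ih^{-\#I}|\pi_IA|.\tag{5.1}$$
Here $|\pi_IA|$ is the $\#I$-dimensional measure, and the term with $I=\emptyset$ is $1$.

Consider the grid with vertex set $z+h\mathbb Z^d$. In each grid cube meeting $A$, choose a face $F$ of least dimension which meets $A$. The cube itself and its vertices count as faces. The set $A$ misses the relative boundary of $F$, so the relative interior of $F$ contains a whole component of $A\cap\operatorname{aff}F$. Each face belongs to at most $2^d$ cubes, and each flat $\operatorname{aff}F$ contains boundedly many components. Therefore
$$\mathcal N(A,h)\le C\sum_I\#\big(\pi_IA\cap(\pi_Iz+h\mathbb Z^I)\big).$$
Averaging over $z\in[0,h)^d$ proves (5.1).

Now let $k=\#I\ge\nu$, let $R$ be a cube of side $h$, and put $B_0=\pi_I(A\cap R)\subset\mathbb R^k$. By thinness, $B_0$ contains no cube of side $\gamma h$. With $\mathbf e_i$ the coordinate vectors, define
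$$B_i=\{y:\ y+[0,\gamma h]\mathbf e_i\subset B_{i-1}\},\qquad i=1,\dots,k.$$
Then $B_k=\emptyset$. A line parallel to $\mathbf e_i$ meets $B_{i-1}$ in boundedly many intervals, so it meets $B_{i-1}\setminus B_i$ in a set of length at most $C\gamma h$. By Fubini's theorem, $|B_0|\le C\gamma h^k$.

Summing over a minimal cover of $A$ gives $h^{-k}|\pi_IA|\le C\gamma\,\mathcal N(A,h)$ whenever $\#I=k\ge\nu$. For $\#I<\nu$ we use $|\pi_IA|\le H^{\#I}$. Then (5.1) becomes
$$\mathcal N(A,h)\le C(H/h)^{\nu-1}+C\gamma\,\mathcal N(A,h).$$
It remains to choose $\gamma$ with $C\gamma\le\frac12$. $\square$

Let $\Omega(x,h)=\{y\in\Omega:\max_i|y_i-x_i|\le h\}$. For $P\in\Pi_r$, $\Lambda\ge0$ and $t,h,a>0$, let $T(P,\Lambda,t,h,a)$ be the set of $x\in\Omega$ for which there exists $c\in\mathbb R^\ell$, $|c|\le\Lambda t$, such that
$$\{y\in\Omega(x,h):\ \phi(P(y)+c)\ge\phi(P(x)+c)-t\}\quad\text{is $a$-thin.}$$
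By (S1), the intersections of these sets with cubes form a single semialgebraic family, with all of $P,\Lambda,t,h,a$ and the cube as parameters. From now on $\gamma$ is the constant of Lemma 5.1 for this family.

**Lemma 5.2.** *There are constants $C$ and $C_0\ge1$ with the following property. Let $T=T(P,\Lambda,t,h,\gamma h)$ with $\Lambda\ge1$, and let $R$ be a cube of side $H\ge h$. Then*
$$\mathcal N(T\cap R,h)\le C\Lambda^\ell(H/h)^{\nu-1},\tag{5.2}$$
$$\mathcal N(T\cap R,h')\le C(H/h')^{\nu-1}\qquad\text{if }C_0\Lambda^\ell h\le h'\le H.\tag{5.3}$$

**Proof.** Take a $t/4$-net of the ball $\{|c|\le\Lambda t\}$ with at most $C\Lambda^\ell$ points. If $|c-c'|\le t/4$, then
$$\phi(P(y)+c')\ge\phi(P(x)+c')-t/2\quad\text{implies}\quad\phi(P(y)+c)\ge\phi(P(x)+c)-t.$$
So $T$ is covered by the sets $T'=T(P+c',0,t/2,h,\gamma h)$, with $c'$ in the net.

Fix $c'$ and write $F=\phi(P+c')$. If a cube $R'$ of side $h$ meets $T'$, choose $x\in T'\cap R'$ with $F(x)\le\inf_{T'\cap R'}F+t/2$. Then
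$$T'\cap R'\subset\{y\in\Omega(x,h):F(y)\ge F(x)-t/2\}.$$
The set on the right is $\gamma h$-thin, because $x\in T'$. Lemma 5.1 therefore applies to $T'\cap R$. Summing over the net gives (5.2).

Now let $R'$ be any cube of side $h'$. By (5.2), each $\nu$-dimensional coordinate projection of $T\cap R'$ has measure at most
$$C\Lambda^\ell(h'/h)^{\nu-1}h^\nu\le(C/C_0)(h')^\nu.$$
For large $C_0$ this is less than $(\gamma h')^\nu$, so $T\cap R'$ is $\gamma h'$-thin. Lemma 5.1, applied at scale $h'$, gives (5.3). $\square$

**Proof of Theorem 3.1.** For $p=\infty$ we have $m(Q)\le e(Q)$, and (1.2) suffices. Let $p<\infty$, and put
$$\kappa=\min\{\lceil sp\rceil,\,d+1\},\qquad\nu=d+1-\kappa,\qquad\sigma_-=(\kappa-1)/p<s.$$
If $\nu\ge1$, then $s\le\kappa/p$. If $\nu=0$, that is, if $s>d/p$, we call every non-empty set thick and put $\gamma=1$.

Fix $J$ and $h=2^{-J}$. For each $Q\in\mathcal D_J$ with $m(Q)>0$, let $x_Q$ maximize $\phi(P_Q)$ on $Q$, and put
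$$S_Q=\{y\in\Omega(x_Q,h):\ \phi(P_Q(y))\ge\phi(P_Q(x_Q))-m(Q)/2\}\subset Q^*.$$
We say that $Q$ is of the *first kind* if $S_Q$ is $\gamma h$-thick, and of the *second kind* otherwise.

*Step 1: cubes of the first kind.* Split the coordinates as $y=(y',y'')\in\mathbb R^\nu\times\mathbb R^{\kappa-1}$, so that the $y'$-projection of $S_Q$ contains a cube $W$ of side $\gamma h$. The space $\mathbb R^0$ is given unit mass. For $y'\in W$, the set
$$\{y'':\ y\in Q^*,\ \phi(P_Q(y))>\phi(P_Q(x_Q))-3m(Q)/4\}$$
is non-empty and relatively open in a box. It therefore has positive measure.

By Fubini's theorem, for almost every $y'\in W$ this set contains a point at which both (1.3) and $\phi(f(y))\le\operatorname{ess\,sup}_{Q^*}\phi(f)$ hold. At such a point $|f(y)-P_Q(y)|>m(Q)/4$. Since $e_j$ is constant on the cubes of $\mathcal D_j$, we may also assume that, for all $j\ge J$,
$$e_j(y)\le g_j(y'):=\Big(2^{j(\kappa-1)}\int(1_{Q^*}e_j)(y',z)^p\,dz\Big)^{1/p}.$$
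Thus $m(Q)\le C\big(e(Q)+\sum_{j\ge J}g_j(y')\big)$ almost everywhere on $W$. Take the quasi-norm in $L_p(W)$ and multiply by $h^{(\kappa-1)/p}$. This gives
$$\big(|Q|^{1/p}m(Q)\big)^\mu\le C\sum_{j\ge J}\big(2^{(j-J)\sigma_-}\|e_j\|_{L_p(Q^*)}\big)^\mu.$$
The sets $Q^*$ have bounded overlap. By Minkowski's inequality in $\ell_{p/\mu}$,
$$\Big(\sum_{\text{first kind}}|Q|m(Q)^p\Big)^{\mu/p}\le C\sum_{j\ge J}\big(2^{(j-J)\sigma_-}\Theta_j\big)^\mu.\tag{5.4}$$

*Step 2: assigning an ancestor to each cube of the second kind.* Now $\nu\ge1$. Put
$$\eta=\min\{1/2,\ p/(2\ell^2)\}.$$
Let $Q$ be of the second kind and $x=x_Q$. Let $t=t(Q)$ be the integer power of $2$ with $m(Q)/8<t\le m(Q)/4$. Suppose that for some $k\in\{-1,\dots,J\}$
$$b(Q_j)\le\varepsilon t\,2^{\eta(J-j)}\qquad\text{for all }j\text{ with }k<j\le J.\tag{5.5}$$
Put $c=P_Q(x)-P_{Q_k}(x)$. If $\varepsilon>0$ is a sufficiently small constant, telescoping and (1.1) give
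$$|c|\le\sum_{k<j\le J}b(Q_j)\le2^{\eta(J-k)}t,\tag{5.6}$$
$$|P_Q(y)-P_{Q_k}(y)-c|\le C\sum_{k<j\le J}2^{j-J}b(Q_j)\le t\qquad\text{for }y\in\Omega(x,h).\tag{5.7}$$

If (5.5) held with $k=-1$, then (5.7) would give $S_Q=\Omega(x,h)\supset Q$, and $S_Q$ would be thick. So there is a largest $i=i(Q)\in\{0,\dots,J\}$ with
$$b(Q_i)>\varepsilon t\,2^{\eta(J-i)},\tag{5.8}$$
and (5.5) holds for all $k\ge i$.

For these $k$, (5.7) shows that any $y\in\Omega(x,h)$ with $\phi(P_{Q_k}(y)+c)\ge\phi(P_{Q_k}(x)+c)-t$ satisfies $\phi(P_Q(y))\ge\phi(P_Q(x))-2t$. Such a point lies in the thin set $S_Q$. Together with (5.6), this proves
$$x_Q\in T\big(P_{Q_k},2^{\eta(J-k)},t,h,\gamma h\big)\qquad\text{for }i\le k\le J.\tag{5.9}$$

*Step 3: counting.* Fix $i$, $R\in\mathcal D_i$ and $t$, and write $\Delta=J-i$. Let $\mathcal Q(R,t)$ be the set of cubes of the second kind with $i(Q)=i$, $Q_i=R$ and $t(Q)=t$. We count them through an intermediate level. This is what gives a strict gain when $sp$ is an integer. Put
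$$\Delta'=\min\{\Delta,\ \lceil\eta\ell\Delta+\log_2C_0\rceil\},\qquad k=J-\Delta'.$$

At most $C2^{(\Delta-\Delta')(\nu-1)}$ cubes of $\mathcal D_k$ contain a member of $\mathcal Q(R,t)$. This is trivial if $\Delta'=\Delta$. Otherwise it follows from (5.9) at level $i$ and from (5.3), with $\Lambda=2^{\eta\Delta}$ and $h'=2^{-k}$.

By (5.9) at level $k$ and (5.2), each of these cubes contains at most $C2^{\eta\ell\Delta'}2^{\Delta'(\nu-1)}$ members. Since $\Delta'\le\eta\ell\Delta+C$ and $\eta^2\ell^2\le\eta p/2$, we obtain
$$\#\mathcal Q(R,t)\le C\,2^{\Delta(\nu-1+\eta p/2)}.$$

Each $Q\in\mathcal Q(R,t)$ has $|Q|=2^{-\Delta d}|R|$ and $m(Q)<8t$. By (5.8), only values $t<\varepsilon^{-1}2^{-\eta\Delta}b(R)$ occur. Summing the geometric series in $t$, and using $d-\nu+1=\kappa$, we get
$$\sum_t\sum_{Q\in\mathcal Q(R,t)}|Q|m(Q)^p\le C\,2^{-\Delta(\kappa+\eta p/2)}|R|\,b(R)^p.$$
Put $\sigma_+=\kappa/p+\eta/2$, so that $\sigma_+>s$. Summation over $R$ and $i$ yields
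$$\Big(\sum_{\text{second kind}}|Q|m(Q)^p\Big)^{\mu/p}\le C\sum_{i\le J}\big(2^{(i-J)\sigma_+}\Theta_i\big)^\mu.\tag{5.10}$$

*Step 4: conclusion.* By (5.4) and (5.10), there is $\zeta>0$ such that
$$\big(2^{Js}\|m_J\|_p\big)^\mu\le C\sum_{j\ge0}2^{-\zeta|j-J|}\big(2^{js}\Theta_j\big)^\mu.$$
Convolution with a geometrically decaying sequence is bounded on $\ell_{q/\mu}$. So (3.1) follows from (1.2). $\square$

**Proof of Theorem 3.2.** Different choices of $r>s$ give equivalent Besov norms, so we may take $r>\max\{s,d\}$. Let $J\ge1$ and $h=2^{-J}$.

We start from a classical unconstrained approximant. Extend $f$ by Stein's operator [St], followed by a cut-off, to a function supported in $[-1,2]^d$. This extension is bounded on $L_\infty$ and on $B^s_{pq}$. Substitute $x_i=3\cos\vartheta_i$, which is a local diffeomorphism near the support, and take the tensor-product de la Vallée Poussin mean of order $2^J$. In the variable $x$ this is a polynomial $Y_J$ of degree less than $2^{J+1}$ in each variable, with $\|Y_J\|_\infty\le C\|f\|_\infty$. Apply Jackson's inequality, and Bernstein's inequality to the differences of consecutive means (see [DL]). They show that $\Xi_J=\|f-Y_J\|_p+h^r|Y_J|_{W^r_p}$ satisfies
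$$\|(2^{Js}\Xi_J)\|_{\ell_q}\le C\|f\|_{B^s_{pq}}.\tag{5.11}$$

Since $r>d$, Sobolev's inequality on $Q\in\mathcal D_J$ reads
$$\|g\|_{L_\infty(Q)}\le C|Q|^{-1/p}\big(\|g\|_{L_p(Q)}+h^r|g|_{W^r_p(Q)}\big).\tag{5.12}$$
Put $w(Q)=\max_Q\operatorname{dist}(Y_J,K)$. Applying (5.12) to $g=Y_J-P_Q$, we get
$$\|w_J\|_p\le C\big(\|v_J\|_p+\Theta_J+\Xi_J\big).$$

Next we majorize $w_J$ by a polynomial. Let $k=2^J-1$ and
$$F(y)=\frac1k\Big(\frac{\sin(k\arcsin y)}{y}\Big)^2.$$
As $k$ is odd, $F$ is a nonnegative polynomial of degree $2k-2$. On $[-1,1]$ we have $F(y)\le\min\{k,1/(ky^2)\}$, so $\int_{-1}^1F\le4$. For $|y|\le h$ we have $F(y)\ge4k/\pi^2\ge1/(5h)$. Hence the polynomial
$$M(x)=5^d\int_\Omega w_J(y)\prod_{i=1}^dF(x_i-y_i)\,dy$$
satisfies $M\ge\operatorname{dist}(Y_J,K)$ on $\Omega$. By Young's inequality, $\|M\|_p\le20^d\|w_J\|_p$ and $\|M\|_\infty\le20^d\|w_J\|_\infty$.

If $K$ is a cone, put $G=Y_J+Mz_0/r_0$. This polynomial is $K$-valued by Proposition 2.1.

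If $K$ is bounded, then $\|Y_J\|_\infty\le C$ and $\|M\|_\infty\le M_0$, with $M_0$ independent of $f$ and $J$. Choose an integer $\lambda\ge M_0/r_0$ and put
$$G=z_0+(1-M/M_0)^\lambda(Y_J-z_0).$$
On $\Omega$ we have
$$0\le(1-M/M_0)^\lambda\le e^{-M/r_0}\le\frac{r_0}{r_0+M}.$$
So $G(x)$ lies on the segment joining $z_0$ to $\Gamma_{M(x)}(Y_J(x))$, and hence in $K$.

In both cases $|G-Y_J|\le CM$ on $\Omega$, and $G$ has degree at most $2^{J+J_0}$ in each variable, for a constant $J_0$. We have proved, for every admissible $K$,
$$E_{2^{J+J_0}}(f;K)_p\le C\big(\|v_J\|_p+\Theta_J+\Xi_J\big).\tag{5.13}$$
For the finitely many smaller degrees use the constant $\int_\Omega f\in K$, whose error is at most $2\|f\|_p$. Now (3.2) follows from (3.1), (1.2) and (5.11). The last assertion follows from the embedding $W^k_p\hookrightarrow B^k_{p\infty}$. $\square$

**Proof of Theorem 3.3.** Take $P_Q=\mathcal P_Qf$, and put $a(Q)=|Q|^{-1/p}\|u-f\|_{L_p(Q^*)}$. Then $\|\mathcal P_Qu-P_Q\|_{L_\infty(Q^*)}\le Ca(Q)$. Comparing $P_Q$ with $P_R$ on each $R\in\mathcal D_J$ contained in $Q^*$, we obtain
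$$t_Q\le Ca(Q)+C\sum_{R\subset Q^*}\big(v(R)+e(R)\big).$$
Let $G_Q=\Gamma_{t_Q}(\mathcal P_Qu)\in\Pi_r$ and $\lambda(Q)=|Q|^{-1/p}\|f-G_Q\|_{L_p(Q^*)}$. By Proposition 2.1, $\lambda(Q)\le C(e(Q)+a(Q)+t_Q)$. Hence
$$\|\lambda_J\|_p\le C\big(\|u-f\|_p+\|v_J\|_p+\Theta_J\big).$$

On a cube $R\in\mathcal D_J$ we can write
$$\mathcal L_Ju=G_R+\sum_{Q:\,R\subset Q^*}\theta_Q\,(G_Q-G_R).$$
Here $\nabla^rG_R=0$ and $|\nabla^k\theta_Q|\le C2^{Jk}$. By (1.1), $|\nabla^k(G_Q-G_R)|\le C2^{Jk}(\lambda(Q)+\lambda(R))$ on $R$. By Leibniz's rule, the left side of (3.3) is at most $C\|\lambda_J\|_p$. Take $\varepsilon_J=C2^{Js}(\|v_J\|_p+\Theta_J)$ and apply (3.1) and (1.2). $\square$

**Proof of Theorem 3.4.** Put $L=\|f\|_{B^s_{p\infty}}$ and $s_1=s-d/p+d/p_1>0$. For $Q\in\mathcal D_J$, the polynomial $G_Q=\Gamma_{v(Q)}(P_Q)$ is $K$-valued on $Q$. Let $\lambda(Q)=\|f-G_Q\|_{L_{p_1}(Q)}$. By Proposition 2.1, (1.3), and the inclusion $\ell_p\subset\ell_{p_1}$ applied to the values of $e_j$,
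$$\lambda(Q)^\mu\le C\big(|Q|^{1/p_1}v(Q)\big)^\mu+C\sum_{j\ge J}\big(2^{j(d/p-d/p_1)}\|e_j\|_{L_p(Q)}\big)^\mu.$$
Theorem 3.1, (1.2) and Minkowski's inequality give
$$\sum_{Q\in\mathcal D_J}\lambda(Q)^p\le C\big(L2^{-Js_1}\big)^p.$$

We finish with the subdivision argument of Birman and Solomyak [BS]. Starting from $\Omega$, split a cube into its dyadic children whenever $\lambda(Q)>Ln^{-s/d-1/p_1}$. Since $p(s/d+1/p_1)=1+s_1p/d$, the number of splits is at most
$$\sum_{J\ge0}\min\big\{2^{Jd},\ C2^{-Js_1p}n^{1+s_1p/d}\big\}\le Cn.$$
Put $G=G_Q$ on each final cube. Then $\|f-G\|_{p_1}\le(Cn)^{1/p_1}Ln^{-s/d-1/p_1}\le CLn^{-s/d}$. $\square$

**Proof of Theorem 3.5.** We take $r>\max\{s,d\}$.

*(A)* By (5.13), it is enough to prove $\|v_J\|_p\le CLh^\alpha$, where $h=2^{-J}$ and $L=\|f\|_{B^s_{p\infty}}$. If $s>D$, then $\nu=0$ in the proof of Theorem 3.1. Only Step 1 is needed there, and it does not use semialgebraicity.

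Let $s<D$. For $Q\in\mathcal D_J$, let $I$ be the set of coordinate directions in which $Q$ touches $\partial\Omega$. We treat each value of $k=\#I$ separately.

Suppose first that $k\ge sp$. There is $y\in Q$ with $f(y)\in K$ and $|f(y)-P_Q(y)|\le e(Q)$. Bounding the oscillation of $P_Q$ on $Q$ by (1.1), we get
$$v(Q)\le e(Q)+C\sum_{j\le J}2^{j-J}b(Q_j).$$
The cubes under consideration fill at most the fraction $C2^{-(J-j)k}$ of any cube of $\mathcal D_j$. So their contribution to $\|v_J\|_p$ is at most
$$C\sum_{j\le J}2^{-(J-j)(1+k/p)}\Theta_j\le CLh^s.$$

Now suppose that $k<sp$. Put $\delta=h$ if $s<2$, and $\delta=h^{\alpha/2}$ if $s>2$. In both cases $\delta\le h$ and $h^D\delta^{s-D}=h^\alpha$. Let $a(Q)=\sum_{j\le J}4^jb(Q_j)$. Then $|\nabla P_Q|+|\nabla^2P_Q|\le Ca(Q)$ on $Q^*$, and (1.2) gives $\delta^2\|a_J\|_p\le CLh^\alpha$.

Assume that $v(Q)>0$, and let $x\in Q$ be a point at which $v(Q)$ is attained. By convexity there is a unit vector $\xi$ with $\xi\cdot(P_Q(x)-z)\ge v(Q)$ for all $z\in K$. Let $V\subset Q^*$ be the product of the following two sets:

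- in the coordinates $I$, a cube of side $\delta^2$ which contains $\pi_Ix$ and lies in $\pi_IQ$;
- in the other coordinates, a half-ball of radius $\delta$ about the projection of $x$, on which the corresponding part of the linear Taylor term of $\xi\cdot P_Q$ at $x$ is nonnegative.

By Taylor's formula, $|P_Q-f|\ge v(Q)-C\delta^2a(Q)$ almost everywhere on $V$. A cube of $\mathcal D_j$ contains at most the fraction $C\min\{1,2^{-j}/\delta\}^{d-k}$ of $V$. Taking the normalized $L_p(V)$ norm in (1.3), we obtain
$$v(Q)\le C\Big(\delta^2a(Q)+e(Q)+\sum_{j\ge J}\min\{1,2^{-j}/\delta\}^{(d-k)/p}\,2^{jD}\|e_j\|_{L_p(Q^*)}\Big).$$
Since $k/p<s<D$, the contribution of these cubes to $\|v_J\|_p$ is at most
$$CL\Big(h^\alpha+h^D\sum_{j\ge J}\min\{1,2^{-j}/\delta\}^{(d-k)/p}\,2^{j(D-s)}\Big)\le CL\big(h^\alpha+h^D\delta^{s-D}\big)\le CLh^\alpha.$$

*(B)* For $k\ge k_0\ge3$ put
$$U_k=[\tfrac12+2^{-k},\tfrac12+2^{1-k}]^d,\qquad h_k=2^{-k^2},\qquad\delta_k=h_k^{\alpha/2}.$$
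Since $\alpha>2$, we have $\delta_k/h_k\to0$. Choose $k_0$ so that $4\delta_k<h_k$ for $k\ge k_0$. Let $Z_k$ be the set of centres of the cubes of $\mathcal D_{k^2}$ contained in $U_k$. With $\psi$ as in Remark 3.1, define
$$g_k(x)=\delta_k^2\sum_{a\in Z_k}\psi\Big(\frac{x-a}{\delta_k}\Big),\qquad P(x)=(x,|x|^2),\qquad f=P+\Big(0,\sum_{k\ge k_0}g_k\Big).$$
The bumps have disjoint supports, so
$$\|g_k\|_p+\delta_k^r|g_k|_{W^r_p}\le C\delta_k^2(\delta_k/h_k)^D2^{-kD}.\tag{5.14}$$
As $\delta_k^{2+D-s}=h_k^D$, it follows that $\|g_k\|_{B^s_{p1}}\le C2^{-kD}$. Hence $f\in B^s_{p1}$.

For $(y,z)\in\mathbb R^d\times\mathbb R$ let $\lambda_a(y,z)=z-2a\cdot y+|a|^2$, and put
$$K=\big\{(y,z)\in\Omega\times[0,d+2]:\ \lambda_a(y,z)\ge\delta_k^2\ \text{ for all }k\ge k_0,\ a\in Z_k\big\}.$$
This set is compact and convex, and it contains $\Omega\times[d+1,d+2]$. For $a\in Z_k$ we have $\lambda_a(f(x))\ge|x-a|^2+g_k(x)\ge\delta_k^2$. So $f$ is $K$-valued.

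Let $G$ be $K$-valued and smooth on each cube of $\mathcal D_{k^2}$ in $U_k$. Since $\lambda_a(P(a))=0$, we have $|G(a)-P(a)|\ge c\delta_k^2$ for every $a\in Z_k$. Apply (5.12) to $G-P$ on each of these cubes and sum. On $U_k$ we have $f-P=(0,g_k)$, which is negligible by (5.14). So for all large $k$,
$$\|f-G\|_p+h_k^r\Big(\sum_{Q\in\mathcal D_{k^2},\,Q\subset U_k}|G|_{W^r_p(Q)}^p\Big)^{1/p}\ge c\,\delta_k^22^{-kD}=c\,2^{-\alpha k^2-kD}.\tag{5.15}$$

For piecewise polynomials of a fixed degree, take $r$ larger than that degree. The second term then vanishes, and (5.15) proves the assertion.

Finally, suppose that $K$-valued polynomials $G_J$ of degree at most $2^J$ satisfy $\|f-G_J\|_p=O(2^{-J\beta})$. We may assume $\alpha<\beta<s$. The interior Bernstein inequality states that
$$|G|_{W^r_p([1/4,3/4]^d)}\le Cn^r\|G\|_p$$
for polynomials of degree at most $n$. Applied to the differences $G_j-G_{j-1}$, it gives $2^{-Jr}|G_J|_{W^r_p([1/4,3/4]^d)}=O(2^{-J\beta})$. For $J=k^2$ and large $k$ this contradicts (5.15). $\square$

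**Proof of Corollary 4.1.** For (A), use the embedding $B^s_{pq}\hookrightarrow B^{s_1}_{p_1\infty}$. Apply (3.3) with these indices and $u=\hat f_N$, and take moments.

For (B), write $g=\mathcal L_J\hat f_N$. We have
$$\omega_r(g;2^{-j})_p\le\omega_r(f;2^{-j})_p+2^r\|g-f\|_p\quad(j\le J),\qquad\omega_r(g;2^{-j})_p\le C2^{-jr}|g|_{W^r_p}\quad(j>J).$$
By (3.3), $\|g\|_{B^s_{pq}}\le C\big(\|f\|_{B^s_{pq}}+2^{Js}\|\hat f_N-f\|_p\big)$. Taking moments completes the proof. $\square$

**Proof of Corollary 4.2.** Necessity is (3.3) with $u=f$. Sufficiency follows from $\omega_r(f;t)_p\le2^r\|f-g\|_p+Ct^r|g|_{W^r_p}$. $\square$

## 6 Concluding remarks

- Our estimator differs from the quadrature estimator of [DMP]. The results show that A-space regularity is not needed to enforce an admissible semialgebraic constraint at the unconstrained rate. They do not bound the error of that particular quadrature.
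- The proof of Theorem 3.1 uses only (S1) and (S2). Both hold for definable sets in any o-minimal expansion of the real field [vdD]. So Theorems 3.1–3.4 remain valid with "definable" in place of "semialgebraic".
- In the borderline cases $s=2$ and $s=d/p$, Theorem 3.5(A) and embedding give every exponent below $s$ for arbitrary admissible $K$. We have not decided whether $s$ itself is attained. For semialgebraic $K$ it is, by Theorem 3.2.
- One known obstacle $w\in B^s_{pq}$, with $f\ge w$, is handled by applying the results to $f-w$. Two non-constant obstacles which touch each other are not treated here.
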